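\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
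\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{An Elementary Proof of the Limiting Error of Kernel Based Generalized Graph Signal Reconstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In generalized graph signal processing (GGSP), a function on an unobserved vertex can be estimated from noisy samples of the functions on the other vertices. For a Gaussian prior with a product kernel, Jian, Tay and Eldar showed that the posterior covariance converges in trace norm to the covariance given the other functions exactly. In this paper, we prove their theorem, under the same assumptions, from two second-moment computations: a linear regression over the vertex set and the variance of a sample mean. No consistency theorem, martingale convergence or Mercer expansion is needed. The proof gives the limit in closed form and an error bound for every sample size. With Markov's inequality, it also gives their pointwise variance bound.
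\end{abstract}

\begin{IEEEkeywords}
Generalized graph signal processing, Gaussian process, kernel ridge regression, posterior covariance.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{M}{easurements} taken across a network are usually correlated, so data missing at one site can be partly inferred from the others. Graph signal processing describes this dependence through a graph \cite{Shuman}. In generalized graph signal processing (GGSP) \cite{JiTay}, a vertex may carry a whole function of time, and different vertices may be sampled at different instants.

Jian, Tay and Eldar \cite{JTE} reconstruct such signals by kernel ridge regression (KRR) with the product of a graph kernel and a time kernel, a method they call KRR-GGSP. Their main statistical result \cite[Theorem 2]{JTE} identifies the limiting posterior covariance, and hence the mean-squared error (MSE), on a vertex that is never sampled. Its proof uses five lemmas and a theorem on conditional moments of random elements. It rests on the uniform consistency theorem for Gaussian process (GP) regression in \cite{KP}, and on the theory of linear conditional expectation in Hilbert space in \cite{KSS}. A pointwise bound \cite[Theorem 3]{JTE} is proved separately, by counting samples in a small ball and perturbing an inverse kernel matrix.

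Other general tools address parts of this question. The paper \cite{Lederer} bounds the posterior variance for a Lipschitz kernel in terms of the number of nearby samples. The work \cite{Steinwart} uses martingales to prove nuclear-norm convergence of Gaussian conditional covariances in Banach spaces. To apply it here, one must still determine what an infinite noisy sample reveals about the signal.

The closest ideas come from geostatistics and the study of GP learning curves. Under a product covariance, the regression of one output on the others has coefficients that do not depend on the input. This underlies autokrigeability \cite{Wackernagel}; see \cite{Chen} for recent results on finite designs. Learning curves for two outputs are bounded in \cite{Chai}. For any number of outputs, Ashton and Sollich \cite[Section 4.1]{AS} obtain the value of the limiting MSE from an approximate learning curve. They check it by conditioning on perfectly known outputs, but do not prove convergence. For one output, Ferrari-Trecate, Williams and Opper \cite{TWO} bound the learning curve by the error of a suboptimal linear estimator (see also \cite[Section 3]{SH}). We borrow both the regression and this comparison. Our estimator is the classical empirical coefficient of orthogonal series regression \cite{Tsybakov}. What we add is the observation that these two devices suffice for both results of \cite{JTE}.

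To see why, consider two vertices whose graph kernel has unit diagonal and off-diagonal entry $\rho$, with only vertex $2$ sampled. Then $f(1,\cdot)=\rho f(2,\cdot)+r$, where $r$ is independent of the data. The covariance of $r$ therefore survives conditioning unchanged. On the other hand, each Fourier coefficient of $f(2,\cdot)$ is an integral, and a sample mean over $M_0$ random instants estimates it with MSE $O(1/M_0)$. The prior variances of the coefficients are summable, so in the limit only the covariance of $r$ remains.

This paper makes two contributions:
\begin{enumerate}
\item We turn this argument into a self-contained proof of \cite[Theorem 2]{JTE}, with an explicit bound on the expected trace-norm error.
\item We deduce \cite[Theorem 3]{JTE} from the same two computations. The excess variance is of order $M_0^{-1/(D+1)}$ in probability, compared with $M_0^{-1/(3D+1)}$ in \cite{JTE}, where $D$ is the dimension of the time domain.
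\end{enumerate}

Section~\ref{sect:problem} describes the model, Section~\ref{sect:mse} states the theorems, and Section~\ref{sect:conclusion} concludes. Appendix~\ref{app:prelim} recalls the basic facts on conditioning that we use. The proofs are in Appendices~\ref{app:limit} and~\ref{app:bound}.

\emph{Notations.} Vectors and random elements are in bold lower case, and operators in bold upper case. The symbols $\ip{\cdot}{\cdot}$ and $\norm{\cdot}$ refer to the relevant Euclidean or $L^2$ space, and $\norm{\cdot}_1$ is the trace norm. The adjoint of $\bC$ is $\bC^*$. Its pseudo-inverse $\bC^\dag$ may be unbounded; we only use that $\bC^\dag$ is defined on the range of $\bC$ and that $\bC\bC^\dag\bC=\bC$.

\section{Problem Formulation}\label{sect:problem}

This section recalls the Bayesian model of \cite{JTE}. Let $G$ be a connected graph with a finite vertex set $\calV$, $|\calV|\geq2$, and let $\calT$ be the time domain. The signal $f$ is a zero-mean GP on $\calV\times\calT$ with
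\begin{align}\label{eq:kernel}
\E[f(u,\bs)f(v,\bt)]=k_G(u,v)\,k_\calT(\bs,\bt).
\end{align}
The following combines \cite[Assumptions 1 and 2]{JTE}.

\begin{Assumption}\label{asp}
The domain $\calT$ is a compact metric space with a strictly positive finite Borel measure $\tau$. The covariance kernel $k_\calT$ is continuous, and the matrix $\bK_G=(k_G(u,v))$ is positive definite. The process $f$ is jointly measurable and has paths in $L^2(\calV\times\calT)$, where $\calV$ carries the counting measure.
\end{Assumption}

Fix a vertex $v_0$, and put $\calV_S=\calV\setminus\{v_0\}$ and $\calJ_S=\calV_S\times\calT$. Under \emph{uniform exclusive sampling}, the instants $\calS=(\bt_{v,i})_{v\in\calV_S,\,i\geq1}$ are independent with law $\tau/\tau(\calT)$, and
\begin{align*}
y_{v,i}=f(v,\bt_{v,i})+\epsilon_{v,i}.
\end{align*}
The noise terms are independent zero-mean Gaussian variables with variance $\sigma^2$. The signal, the instants and the noise are independent. We place them on separate factors of a product probability space, so that conditioning on $\calS$ amounts to fixing the instants.

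The data $\by=\by(M_0)$ are the pairs $(\bt_{v,i},y_{v,i})$ with $v\in\calV_S$ and $i\leq M_0$. The KRR-GGSP estimate with penalty weight $\sigma^2$ is the posterior mean $\hat f(v,\bt)=\E[f(v,\bt)\mid\by]$. It is a finite linear combination of sections of the kernel \eqref{eq:kernel}, with coefficients determined by the data.

Let $\calT_0\subset\calT$ be measurable. Write $\bx_0$ for $f(v_0,\cdot)$ restricted to $\calT_0$, and $\bz$ for $f$ restricted to $\calJ_S$. Their covariance and cross-covariance operators are $\bC_{\bx_0}$, $\bC_{\bz\bz}$ and $\bC_{\bx_0\bz}$. The problem is to compare
\begin{align*}
\bC_{\bx_0|\by}=\cov(\bx_0\mid\by(M_0))
\qquad\text{and}\qquad
\bC_{\bx_0|\bz}=\cov(\bx_0\mid\bz).
\end{align*}

\section{Conditional MSE under Uniform Exclusive Sampling}\label{sect:mse}

This section states the limit theorem and then the pointwise bound. For a non-empty set $\calU\subset\calV_S$, let $\bK_\calU=(k_G(u,v))_{u,v\in\calU}$ and $\bk_\calU=(k_G(v_0,v))_{v\in\calU}$. Define
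\begin{align}\label{eq:abl}
\ba=\bK_\calU^{-1}\bk_\calU,\qquad
b=\ba^{\top}\bK_\calU\ba,\qquad
l=k_G(v_0,v_0)-b.
\end{align}
We take $\calU=\calV_S$ unless another choice is stated. We also set
\begin{align*}
\kappa=\tau(\calT)\Big(\sigma^2+\max_{(v,\bt)\in\calJ_S}k_G(v,v)k_\calT(\bt,\bt)\Big).
\end{align*}
Let $\bH=\bC_{\bx_0}/k_G(v_0,v_0)$, which is the integral operator on $L^2(\calT_0)$ with kernel $k_\calT$. Fix any orthonormal basis $\{e_j\}$ of $L^2(\calT_0)$ and put $\gamma_j=\ip{\bH e_j}{e_j}\geq0$. Parseval's identity (cf.\ \eqref{eq:trace} and \eqref{eq:integral}) gives
\begin{align}\label{eq:summable}
\sum_j\gamma_j=\int_{\calT_0}k_\calT(\bt,\bt)\ud\tau(\bt)<\infty.
\end{align}

\begin{Theorem}\label{thm:limit}
Suppose Assumption~\ref{asp} holds. Almost surely, $\bC_{\bx_0|\by}\to\bC_{\bx_0|\bz}$ in trace norm as $M_0\to\infty$. In particular, the conditional MSE
\begin{align}\label{eq:mse}
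\tr(\bC_{\bx_0|\by})
=\E\big[\norm{\bx_0-\E[\bx_0\mid\by]}^2\mid\by\big]
=\int_{\calT_0}\var(f(v_0,\bt)\mid\by)\ud\tau(\bt)
\end{align}
converges almost surely to
\begin{align}\label{eq:limit}
\tr(\bC_{\bx_0|\bz})
=\tr(\bC_{\bx_0})-\tr(\bC_{\bx_0\bz}\bC_{\bz\bz}^\dag\bC_{\bx_0\bz}^*)
=\int_{\calT_0}\var(f(v_0,\bt)\mid\bz)\ud\tau(\bt).
\end{align}
Moreover, $\bC_{\bx_0|\bz}=l\bH$, and for every $M_0\geq1$,
\begin{align}\label{eq:rate}
\E\norm{\bC_{\bx_0|\by}-\bC_{\bx_0|\bz}}_1
\leq\sum_j\min\Big\{b\gamma_j,\ \frac{\kappa\norm{\ba}^2}{M_0}\Big\}.
\end{align}
\end{Theorem}
\begin{proof}
See Appendix~\ref{app:limit}.
\end{proof}

The statement up to \eqref{eq:limit} is \cite[Theorem 2]{JTE}. The last sentence is a by-product of the proof. It shows that the limit \eqref{eq:limit} equals $l\int_{\calT_0}k_\calT(\bt,\bt)\ud\tau(\bt)$, in agreement with \cite{AS}, so evaluating it only requires inverting a finite matrix.

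We next consider a single instant $\bt_0$. For $d\geq1$, let $\calN_d(v_0)$ be the set of vertices other than $v_0$ within $d$ hops of $v_0$, and let $N_d\geq1$ be its size. Write $l(v_0,d)$ for the value of $l$ in \eqref{eq:abl} when $\calU=\calN_d(v_0)$.

\begin{Theorem}\label{thm:bound}
In Assumption~\ref{asp}, let $\calT\subset\mathbb{R}^D$ and let $\tau$ be Lebesgue measure, which need not be strictly positive on $\calT$. Let $k_\calT$ be Lipschitz and let $\bt_0$ lie in the interior of $\calT$. There is a constant $C>0$ such that, for all $M_0\geq1$ and $\eta>0$,
\begin{align}\label{eq:tail}
\mathbb{P}\big(\var(f(v_0,\bt_0)\mid\by)>k_\calT(\bt_0,\bt_0)\,l(v_0,d)+\eta\big)
\leq\frac{C}{\eta}M_0^{-\frac1{D+1}}.
\end{align}
In particular, let $C_D$ be the volume of the unit ball divided by $\tau(\calT)$, and let $C_1=2CC_D$. For $c_0\in(0,1)$, put
\begin{align*}
q=\Big(2(1-c_0)^2C_DM_0^{\frac1{3D+1}}\Big)^{-1}.
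\end{align*}
Whenever $q\leq1$, with probability at least $(1-q)^{N_d}$,
\begin{align}\label{eq:bound}
\var(f(v_0,\bt_0)\mid\by)\leq k_\calT(\bt_0,\bt_0)\,l(v_0,d)+C_1c_0^{-1}M_0^{-\frac1{3D+1}}.
\end{align}
\end{Theorem}
\begin{proof}
See Appendix~\ref{app:bound}.
\end{proof}

Inequality \eqref{eq:bound} is \cite[Theorem 3]{JTE} with the two further constants $C_2$ and $C_3$ of that theorem equal to zero. The condition $q\leq1$ is implicit there, since the expression $(1-q)^{N_d}$ arises by raising a lower bound $1-q$ to a power.

\section{Conclusion}\label{sect:conclusion}

We gave an elementary proof of the limit of the KRR-GGSP posterior covariance. The product kernel splits the unobserved signal into a residual that is independent of the data and a fixed linear combination of the sampled signals. Sample means recover every coefficient of the second part. Using an orthonormal basis as test functions gives convergence in trace norm, and using the indicator of a ball gives the pointwise bound.

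\appendices

\section{Preliminaries: Gaussian Conditioning}\label{app:prelim}

All $\sigma$-algebras are taken to be complete. For $h\in L^2(\calV\times\calT)$, the variable $\ip{f}{h}$ lies in the mean-square closed span of the values of $f$ on $\{h\neq0\}$. Indeed, by Fubini's theorem, any variable orthogonal to these values is orthogonal to $\ip{f}{h}$. Thus values and integrals of $f$ are jointly Gaussian, and independence of values passes to integrals. Conversely, $f(v,\bt)$ is the mean-square limit of its averages over shrinking balls. It therefore makes no difference whether we condition on $\bz$ as a process or as an element of $L^2(\calJ_S)$.

Let $\xi$ be a linear combination of values and integrals of $f$. For fixed instants, $\xi$ and the observations are jointly Gaussian, so the conditional variance does not depend on the observed values. Since the conditional mean minimizes the MSE,
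\begin{align}\label{eq:optimal}
\var(\xi\mid\by(M_0))=\min_Y\,\E[(\xi-Y)^2\mid\calS],
\end{align}
where $Y$ ranges over functions of $\by(M_0)$. In particular, this variance is at most $\var(\xi)$ and is non-increasing in $M_0$.

Let $\bw$ be a random element of $L^2(\calT_0)$ with $\E\norm{\bw}^2<\infty$, and let $\calF$ be a $\sigma$-algebra. The operator $\cov(\bw\mid\calF)$ has the quadratic form $e\mapsto\var(\ip{\bw}{e}\mid\calF)$. It is positive semi-definite, so its trace norm is its trace. By Parseval's identity,
\begin{align}\label{eq:trace}
\tr\cov(\bw\mid\calF)=\sum_j\var(\ip{\bw}{e_j}\mid\calF)
=\E\big[\norm{\bw-\E[\bw\mid\calF]}^2\mid\calF\big].
\end{align}
Finally, suppose $\E[f(v_0,\bt)\mid\calF]=m(\bt)$ for a jointly measurable process $m$ whose path is $\calF$-measurable. Fubini's theorem gives $\E[1_F\ip{\bx_0-m}{e_j}]=0$ for all $F\in\calF$ and all $j$, so $m=\E[\bx_0\mid\calF]$. Exchanging the expectation and the integral in \eqref{eq:trace} then yields
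\begin{align}\label{eq:integral}
\tr\cov(\bx_0\mid\calF)=\int_{\calT_0}\var(f(v_0,\bt)\mid\calF)\ud\tau(\bt).
\end{align}

\section{Proof of Theorem~\ref{thm:limit}}\label{app:limit}

We begin with the two second-moment computations.

\begin{Lemma}\label{lem:split}
For $\calU$, $\ba$, $b$ and $l$ as in \eqref{eq:abl}, let
\begin{align*}
g(\bt)=\sum_{v\in\calU}a_vf(v,\bt),\qquad r(\bt)=f(v_0,\bt)-g(\bt).
\end{align*}
Then $r$ is independent of the restriction of $f$ to $\calU\times\calT$. The covariance kernels of $g$ and $r$ are $bk_\calT$ and $lk_\calT$, respectively.
\end{Lemma}
\begin{proof}
For $u\in\calU$, \eqref{eq:kernel} gives
\begin{align*}
\E[r(\bs)f(u,\bt)]=(\bk_\calU-\bK_\calU\ba)_u\,k_\calT(\bs,\bt)=0,
\end{align*}
and uncorrelated jointly Gaussian families are independent. The kernel of $g$ is $bk_\calT$ by \eqref{eq:kernel}, and the kernels of $g$ and $r$ add up to $k_G(v_0,v_0)k_\calT$.
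\end{proof}

\begin{Lemma}\label{lem:mean}
For $h\in L^2(\calJ_S)$, the estimator
\begin{align*}
Y(h)=\frac{\tau(\calT)}{M_0}\sum_{v\in\calV_S}\sum_{i=1}^{M_0}y_{v,i}\,h(v,\bt_{v,i})
\end{align*}
satisfies $\E[Y(h)\mid f]=\ip{\bz}{h}$ and $\E[(Y(h)-\ip{\bz}{h})^2]\leq\kappa\norm{h}^2/M_0$.
\end{Lemma}
\begin{proof}
Given $f$, the variables $W_{v,i}=\tau(\calT)y_{v,i}h(v,\bt_{v,i})$ are independent with means $\int_\calT f(v,\bt)h(v,\bt)\ud\tau(\bt)$. This proves the first claim. Their conditional variances add, so
\begin{align*}
\E[(Y(h)-\ip{\bz}{h})^2]
&\leq\frac1{M_0^2}\sum_{v,i}\E[W_{v,i}^2]\\
&=\frac{\tau(\calT)}{M_0}\sum_{v\in\calV_S}\int_\calT\big(k_G(v,v)k_\calT(\bt,\bt)+\sigma^2\big)h(v,\bt)^2\ud\tau(\bt),
\end{align*}
which is at most $\kappa\norm{h}^2/M_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Define the bounded operator $\bA:L^2(\calJ_S)\to L^2(\calT_0)$ by $(\bA h)(\bt)=\sum_{v\in\calV_S}a_vh(v,\bt)$. Its norm is at most $\norm{\ba}$. By Lemma~\ref{lem:split},
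\begin{align*}
\bx_0=\bA\bz+\br,
\end{align*}
where $\br=r|_{\calT_0}$ has covariance $l\bH$ and is independent of $(\bz,\by)$. Hence
\begin{align*}
\bC_{\bx_0|\bz}=l\bH,\qquad
\bC_{\bx_0|\by}=l\bH+\cov(\bA\bz\mid\by).
\end{align*}
Put $\xi_j=\ip{\bA\bz}{e_j}=\ip{\bz}{\bA^*e_j}$, which has variance $b\gamma_j$. By \eqref{eq:trace},
\begin{align}\label{eq:sum}
\norm{\bC_{\bx_0|\by}-\bC_{\bx_0|\bz}}_1=\sum_j\var(\xi_j\mid\by).
\end{align}
Take $Y=0$ and $Y=Y(\bA^*e_j)$ in \eqref{eq:optimal}. By Lemma~\ref{lem:mean}, the $j$-th term of \eqref{eq:sum} has mean at most $\min\{b\gamma_j,\kappa\norm{\ba}^2/M_0\}$. This proves \eqref{eq:rate}, whose right-hand side tends to zero by \eqref{eq:summable} and dominated convergence. The quantity \eqref{eq:sum} is non-negative and non-increasing in $M_0$. Its limit thus exists and has mean zero, so it is zero almost surely.

It remains to check the formulas for the traces. Since $\bC_{\bx_0\bz}=\bA\bC_{\bz\bz}$, the following product is everywhere defined:
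\begin{align*}
\bC_{\bx_0\bz}\bC_{\bz\bz}^\dag\bC_{\bx_0\bz}^*
=\bA\bC_{\bz\bz}\bC_{\bz\bz}^\dag\bC_{\bz\bz}\bA^*
=\bA\bC_{\bz\bz}\bA^*
=\bC_{\bx_0}-l\bH.
\end{align*}
This gives the first equality in \eqref{eq:limit}. The other equalities in \eqref{eq:mse} and \eqref{eq:limit} are \eqref{eq:trace} and \eqref{eq:integral}, with $m=\hat f(v_0,\cdot)$ when conditioning on $\by$ and $m=g$ when conditioning on $\bz$.
\end{proof}

\begin{Remark}
As in \cite{JTE}, the sample sets above increase with $M_0$. The theorem also holds if they are redrawn for each $M_0$. Choose the $e_j$ to be bounded functions, so that the $W_{v,i}$ for $h=\bA^*e_j$ have finite fourth moments. Expanding the fourth power of a sum of conditionally independent centered terms gives $\E[(Y(h)-\xi_j)^4]=O(M_0^{-2})$ for each $j$. By \eqref{eq:optimal} and Jensen's inequality, $\sum_{M_0}\var(\xi_j\mid\by(M_0))^2$ has finite mean. Each term of \eqref{eq:sum} therefore tends to zero almost surely. So does the sum, since its terms are dominated by $b\gamma_j$.
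\end{Remark}

\section{Proof of Theorem~\ref{thm:bound}}\label{app:bound}

\begin{proof}
Apply Lemma~\ref{lem:split} with $\calU=\calN_d(v_0)$. Let $B\subset\calT$ be a ball centered at $\bt_0$. Let $h(v,\bt)=a_v/\tau(B)$ on $\calU\times B$ and $h=0$ elsewhere. Then $\ip{\bz}{h}$ is the average of $g$ over $B$, and $\norm{h}^2=\norm{\ba}^2/\tau(B)$.

The estimator $Y(h)$ only uses observations on $\calU$. Hence, for fixed instants, $r(\bt_0)$ is independent of $g(\bt_0)-Y(h)$, and \eqref{eq:optimal} gives
\begin{align}\label{eq:excess}
\var(f(v_0,\bt_0)\mid\by)\leq l\,k_\calT(\bt_0,\bt_0)+\Delta,
\qquad
\Delta=\E[(g(\bt_0)-Y(h))^2\mid\calS].
\end{align}
By Lemma~\ref{lem:mean} and Jensen's inequality,
\begin{align}
\E[\Delta]
&=\E[(g(\bt_0)-\ip{\bz}{h})^2]+\E[(\ip{\bz}{h}-Y(h))^2]\nonumber\\
&\leq b\sup_{\bt\in B}\big(k_\calT(\bt_0,\bt_0)-2k_\calT(\bt_0,\bt)+k_\calT(\bt,\bt)\big)
+\frac{\kappa\norm{\ba}^2}{M_0\tau(B)}.\label{eq:biasvar}
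\end{align}
Let $L$ be a Lipschitz constant of $k_\calT$, and fix a ball $B_0\subset\calT$ of $\mathbb{R}^D$ with center $\bt_0$ and radius $\delta_0$. Give $B$ the radius $\delta_0M_0^{-1/(D+1)}$, so that $M_0\tau(B)=\tau(B_0)M_0^{1/(D+1)}$. Then $\E[\Delta]\leq CM_0^{-1/(D+1)}$ for any positive
\begin{align*}
C\geq2bL\delta_0+\kappa\norm{\ba}^2/\tau(B_0).
\end{align*}
Markov's inequality for $\Delta$ now proves \eqref{eq:tail}.

Finally, take $\eta=C_1c_0^{-1}M_0^{-1/(3D+1)}$. Since $\frac1{D+1}\geq\frac2{3D+1}$, the probability that \eqref{eq:bound} fails is at most
\begin{align*}
\frac{c_0}{2C_D}M_0^{-\frac1{3D+1}}\leq q.
\end{align*}
For $q\leq1$ we have $1-q\geq(1-q)^{N_d}$, which completes the proof.
\end{proof}

\begin{Remark}
Under Assumption~\ref{asp} alone, \eqref{eq:excess} and \eqref{eq:biasvar} hold with $\calU=\calV_S$, any $\bt_0\in\calT$ and any metric ball $B$ around it. Letting $M_0\to\infty$ and then shrinking $B$ shows that
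\begin{align*}
\var(f(v_0,\bt_0)\mid\by)-l\,k_\calT(\bt_0,\bt_0)=\var(g(\bt_0)\mid\by)
\end{align*}
tends to zero in mean, and hence almost surely by monotonicity. Thus $\var(f(v_0,\bt_0)\mid\by)\to\var(f(v_0,\bt_0)\mid\bz)$. In \cite[Section IV]{JTE}, this limit is derived under additional continuity assumptions.
\end{Remark}

\end{document}
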